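# A Steepest-Descent Resolvent Method with Proportional and Regular Vanishing Parameters: Effective Operator and Exact Convergence Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ngoc proved that a steepest-descent method built from relaxed resolvents of $N$ maximal monotone operators converges strongly to the solution of a variational inequality over their common zeros, provided that its parameters stay away from zero. We study the same method with vanishing resolvent parameters. The resolvent and relaxation parameters are assumed to be fixed multiples of convergent sequences $\beta_k\to0$ and $\gamma_k$, and the descent steps satisfy $\alpha_k/(\gamma_k\beta_k)\to0$. This quotient and $\beta_k$ obey a regularity condition that holds for monotone sequences. Put $\delta_k=\gamma_k\beta_k^2$. First, if a weighted sum of the operators has a zero and $\alpha_k/\delta_k$ stays between two positive constants, then the iterates are asymptotic in norm to a forward-backward scheme for one explicit maximal monotone operator. No common zero is needed, and the ratio need not converge. Second, for $N\ge2$, the method converges for all problems with a common zero and a maximal monotone weighted sum if and only if $\alpha_k/\delta_k$ has a limit $c\in[0,\infty]$ in the mean. We identify the limit point. It is the intended solution for all these problems exactly when $c=0$.

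Keywords: Zero points, maximal monotone operators, variational inequalities, vanishing parameters, averaging.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $A_1,\dots,A_N$ are maximal monotone operators on $\mathcal H$. We write $J_r^A=(I+rA)^{-1}$, $\operatorname{Zer}A=A^{-1}0$ and $\mathcal C=\bigcap_i\operatorname{Zer}A_i$. The operator $F:\mathcal H\to\mathcal H$ is $\eta$-strongly monotone and $L$-Lipschitz. When $\mathcal C\neq\emptyset$, we denote by $x^*$ the unique solution of

$$x^*\in\mathcal C,\qquad \langle Fx^*,x-x^*\rangle\ge0\quad\forall x\in\mathcal C.\tag{VIP}$$

Yamada [1] introduced the hybrid steepest-descent method for problems of this type. Ngoc [2] combined it with a sweep of relaxed resolvents (Algorithm 1 below). The theorem of [2] gives $x_k\to x^*$ when the resolvent parameters are bounded away from zero and the relaxation parameters lie in a compact subset of $(0,1)$. General theorems for sequences of operators appear in [3, 4]. Their regularity hypotheses can fail when the sweeps tend to the identity.

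Vanishing parameters have been studied from two sides. On the side of common solutions, the squares of the resolvent parameters already occur in Brézis and Lions [5]. The preprint [6] proves convergence of a viscosity iteration with an equilibrium resolvent under a condition on the quotient of the viscosity weight by the squared resolvent parameter. On the side of sums, Passty [7] proved weak ergodic convergence of resolvent sweeps to a zero of the sum, and Mahey and Tao [8] studied the partially regularized sum associated with two resolvents. Iteratively regularized incremental methods [9] take the step small compared with the regularization parameter. For one operator in continuous time, Cominetti, Peypouquet and Sorin [10] proved strong convergence when the regularization parameter has bounded variation, and gave a counterexample without that property.

Our aim is to describe the method between these two sides, including parameters for which it diverges. Assume the proportionality and regularity conditions (P1) and (P2) of Section 3, and let $A$ be the weighted sum defined there.

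- If $A$ has a zero and $\alpha_k$ is comparable to $\delta_k$, the whole sweep can be replaced asymptotically by the resolvent of one operator $D$ (Theorem 1).
- For $N\ge2$, we find the necessary and sufficient condition for convergence on all problems with $\mathcal C\ne\emptyset$ and $A$ maximal monotone, and we identify the limit (Theorem 2).

Theorem 3 is an elementary complement for arbitrary parameters which contains the theorem of [2]. The exponent $2$ in it is that of [5, 6] and is not claimed as new.

Several tools are borrowed. The primal-dual solution set is that of Eckstein and Svaiter [11], and its description by a monotone plus a skew operator follows [12]. Testing along the resolvent curve goes back at least to Shioji and Takahashi [13]. The proof of Theorem 1 uses the ideas behind Bénilan's integral solutions [14] and Fitzpatrick's function [15]. That second-order terms of a sweep act as a regularizer is familiar from backward error analysis of smooth gradient methods [16].

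Section 2 collects lemmas. Section 3 contains the theorems and their proofs, and Section 4 gives examples.

## 2. Preliminaries

Fix $\mu\in(0,2\eta/L^2)$ and put $G=\mu F$ and $\eta_0=\mu\eta$. The normal cone to a convex set $Q$ at $y$ is $N_Q(y)$, and $P_Q$ is the metric projection. The letter $C$ denotes constants independent of $k$.

**Lemma 1.** *There is $\tau\in(0,1]$ such that $I-tG$ is $(1-t\tau)$-Lipschitz for all $t\in(0,1)$.* (see [1])

By convexity of the square, it follows that
$$\|(I-tG)z-y\|^2\le(1-t\tau)\|z-y\|^2+t\|Gy\|^2/\tau.\tag{1}$$

**Lemma 2.** *A monotone operator $B$ on a Hilbert space is maximal if and only if $I+B$ is onto. In that case:*

1. *its resolvents are firmly nonexpansive, its graph is sequentially weak-strong closed, and $\operatorname{Zer}B$ is closed and convex;*
2. *if $\operatorname{Zer}B\ne\emptyset$, then $J_\lambda^Bu\to P_{\operatorname{Zer}B}u$ as $\lambda\to\infty$;*
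3. *if $T$ is monotone, continuous and everywhere defined, then $B+T$ is maximal monotone, and it has exactly one zero when $T$ is strongly monotone.*

(see [17])

In particular, a strongly monotone Lipschitz variational inequality over a nonempty closed convex set has a unique solution.

Let $\{\alpha_k\}$ satisfy

(C1) $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

For a finite interval $I$ of indices, write $u(I)=\sum_{k\in I}u_k$. We call a sequence $\{u_k\}$

- *tame* if $u_k\ge0$ and $u(I)\le C(1+\alpha(I))$ for all $I$;
- *negligible* if for each $\varepsilon>0$ there is $k_0$ such that $u(I)\le\varepsilon(1+\alpha(I))$ for all $I\subset[k_0,\infty)$.

The second notion is one-sided. We write $u_k\lesssim v_k$ when $u_k-v_k$ is negligible. The following rules are immediate.

Both classes are closed under sums. A tame sequence times a null sequence is negligible. If $T_k$ is tame and $u_k\lesssim\varepsilon T_k$ for all $\varepsilon>0$, then $u_k\lesssim0$. If $s_k$ is bounded and $s_{k+1}-s_k\le T_k-u_k$, with $T_k$ tame and $u_k\ge0$, then $u_k$ and $|s_{k+1}-s_k|$ are tame.

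If $u(I)\le\varepsilon(1+\alpha(I))$ for all $I\subset[k_0,\infty)$, put $V_k=\sup_{n\ge k}\sum_{j=k}^{n-1}(u_j-\varepsilon\alpha_j)$. Then
$$0\le V_k\le\varepsilon,\qquad u_k\le\varepsilon\alpha_k+V_k-V_{k+1}\qquad(k\ge k_0).\tag{2}$$

**Lemma 3.** *Let $\sigma>0$, $s_k\ge0$ and $s_{k+1}\le(1-\sigma\alpha_k)s_k+u_k$ for large $k$. If $u_k$ is tame, then $s_k$ is bounded. If $u_k$ is negligible, then $s_k\to0$.*

*Proof.* By (2), for large $k$,
$$s_{k+1}+V_{k+1}\le(1-\sigma\alpha_k)(s_k+V_k)+(1+\sigma)\varepsilon\alpha_k.$$
Hence $\limsup s_k\le(1+\sigma)\varepsilon/\sigma$. Take $\varepsilon$ large in the first case and arbitrarily small in the second. ∎

## 3. Main Results

We consider the iteration of [2], with relaxation parameters allowed in $(0,2)$.

**Algorithm 1.**

*Step 0.* Take $\{\alpha_k\}$ as in (C1), $\beta_k^i>0$, $\gamma_k^i\in(0,2)$ and $x_0\in\mathcal H$. Put $k=0$.

*Step 1.* Put $z_k^0=x_k$ and, for $i=1,\dots,N$,
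$$y_k^i=J^{A_i}_{\beta_k^i}z_k^{i-1},\qquad z_k^i=(1-\gamma_k^i)z_k^{i-1}+\gamma_k^iy_k^i.$$

*Step 2.* Put $z_k=z_k^N$ and $x_{k+1}=z_k-\alpha_kGz_k$. Increase $k$ and return to Step 1.

Theorems 1 and 2 use the following conditions.

(P1) $\beta_k^i=r_i\beta_k$ and $\gamma_k^i=g_i\gamma_k$, where $r_i>0$, $g_i\in(0,2)$, $\beta_k\to0$, $\gamma_k\in(0,1]$ and $\gamma_k\to\gamma\in[0,1]$.

(P2) $e_k:=\alpha_k/(\gamma_k\beta_k)\to0$, and both $|e_{k+1}-e_k|$ and $|\beta_{k+1}-\beta_k|$ are negligible.

The last requirement holds when $e_k$ and $\beta_k$ have bounded variation, for example when they are eventually monotone. Put
$$w_i=r_ig_i,\quad h_k=\gamma_k\beta_k,\quad\delta_k=\gamma_k\beta_k^2,\quad A=\sum_iw_iA_i,\quad\mathcal Z=\operatorname{Zer}A.$$

For $a=(a^1,\dots,a^N)\in\mathcal H^N$ define
$$Sa=\sum_iw_ia^i,\qquad(M_ka)^i=w_i\Big(r_ia^i+\gamma_k\sum_{j<i}w_ja^j\Big),$$
and define $M$ in the same way with $\gamma$ in place of $\gamma_k$. With $\kappa=\min_iw_ir_i(1-g_i/2)>0$, expanding $\|Sa\|^2$ gives
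$$\langle M_ka,a\rangle\ge\kappa\|a\|^2+\tfrac{\gamma_k}{2}\|Sa\|^2,\qquad\langle Ma,a\rangle\ge\kappa\|a\|^2.\tag{3}$$

On $\mathcal H\times\mathcal H^N$, the operator
$$B(x,a)=\big\{\big(Sa,(w_i(y^i-x))_{i}\big):a^i\in A_iy^i\ \forall i\big\}$$
is the sum of a maximal monotone operator and a bounded skew operator, so it is maximal monotone. Its zeros form the closed convex set
$$\mathcal K=\{(x,a):a^i\in A_ix\ \forall i,\ Sa=0\},$$
whose first projection is $\mathcal Z$. We define the *effective operator* $D$ as follows: $v\in Dy$ if there is $b$, called a *dual* of $(y,v)$, such that
$$(y,b)\in\mathcal K,\qquad\langle v,x-y\rangle\le\langle Mb,a-b\rangle\quad\forall(x,a)\in\mathcal K.\tag{4}$$

**Lemma 4.** *If $\mathcal Z\ne\emptyset$, then $D$ is maximal monotone.*

*Proof.* Adding two instances of (4) gives $\langle v-v',y-y'\rangle\ge\kappa\|b-b'\|^2$. Given $u\in\mathcal H$, the operator $(y,b)\mapsto(y-u,Mb)$ is strongly monotone and Lipschitz. The solution $(y,b)$ of its variational inequality over $\mathcal K$ satisfies $u-y\in Dy$. Hence $I+D$ is onto. ∎

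**Theorem 1.** *Assume (C1), (P1), (P2), $\mathcal Z\neq\emptyset$ and*
$$0<\liminf\alpha_k/\delta_k\le\limsup\alpha_k/\delta_k<\infty.$$
*For any $\xi_0\in\mathcal H$, define*
$$\xi_{k+1}=J^D_{\delta_k}(\xi_k-\alpha_kG\xi_k).\tag{5}$$
*Then $\|x_k-\xi_k\|\to0$.*

We say that $c\in[0,\infty]$ is the *mean ratio* if $\alpha(I_n)/\delta(I_n)\to c$ for every sequence of intervals with $\min I_n\to\infty$ and $\inf_n(\alpha(I_n)+\delta(I_n))>0$. An ordinary limit of $\alpha_k/\delta_k$ is a mean ratio.

Put $x(0)=x^*$. For $0<c<\infty$, let $x(c)$ be the zero of $cG+D$. Let $x(\infty)$ be the solution of (VIP) with $\mathcal Z$ in place of $\mathcal C$.

**Theorem 2.** *Assume (C1), (P1) and (P2).*

*(a) Let $A$ be maximal monotone with $\mathcal Z\neq\emptyset$, and let the mean ratio $c$ exist. If $c=0$, assume also $\mathcal C\ne\emptyset$. Then $x_k\to x(c)$ strongly.*

*(b) Let $N\ge2$. Algorithm 1 converges for every problem with $\mathcal C\ne\emptyset$ and $A$ maximal monotone if and only if the mean ratio exists. It converges to $x^*$ for every such problem if and only if the mean ratio exists and equals $0$.*

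**Theorem 3.** *Assume (C1) and $\mathcal C\ne\emptyset$, but not (P1) or (P2). Put $\hat\delta_k=\min_i\gamma_k^i(2-\gamma_k^i)\min\{1,\beta_k^i\}^2$. If $\alpha_k/\hat\delta_k\to0$, then $x_k\to x^*$ strongly.*

The hypotheses of [2] give $\inf_k\hat\delta_k>0$, so Theorem 3 contains the theorem proved there.

Write $a_k^i=(z_k^{i-1}-y_k^i)/\beta_k^i\in A_iy_k^i$ and $a_k=(a_k^1,\dots,a_k^N)$. The proofs of Theorems 1 and 2 share the following estimates.

**Lemma 5.** *Assume (C1), (P1) and (P2). Suppose that either $\mathcal C\ne\emptyset$, or $\mathcal Z\ne\emptyset$ and $\delta_k$ is tame.*

*(i) The sequence $x_k$ is bounded and $\delta_k\|a_k\|^2$ is tame. For $(y,b)\in\mathcal K$,*
$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2+C(\alpha_k+\delta_k\|b\|^2),\tag{6}$$
*with $C$ uniform for $y$ in bounded sets, and*
$$\|x_{k+1}-y\|^2\lesssim(1-2\eta_0\alpha_k)\|x_k-y\|^2-2\alpha_k\langle Gy,x_k-y\rangle+C\delta_k\|b\|^2.\tag{7}$$

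*(ii) If $A$ is maximal monotone, $y\in\mathcal Z$ and $n\in N_{\mathcal Z}(y)$, then $\alpha_k\langle n,x_k-y\rangle\lesssim0$.*

*(iii) If $\delta_k$ is tame and $v\in Dy$, then*
$$\|x_{k+1}-y\|^2-\|x_k-y\|^2+2\delta_k\langle v,x_k-y\rangle+2\alpha_k\langle Gx_k,x_k-y\rangle\lesssim0.\tag{8}$$

*(iv) Let $\delta_k$ be tame, and let either $A$ be maximal monotone or $\alpha_k=O(\delta_k)$. Put $W=\operatorname{span}(\mathcal Z-\mathcal Z)$. For $w\in W$, the sequence $|\langle w,x_{k+1}-x_k\rangle|$ is tame. For $n\perp W$ and $y\in\mathcal Z$, the sequences $\pm\alpha_k\langle n,x_k-y\rangle$ and $\pm\delta_k\langle n,x_k-y\rangle$ are negligible.*

*Proof.* *Step 1: the basic inequality.* We have $z_k^i=z_k^{i-1}-h_kw_ia_k^i$ and $y_k^i=z_k^{i-1}-r_i\beta_ka_k^i$. With $p_k=(x_k,a_k)$, this means
$$z_k=x_k-h_kSa_k,\qquad(Sa_k,-\beta_kM_ka_k)\in Bp_k.\tag{9}$$
Let $p=(y,b)$ and $q\in Bp$. Expanding $\|z_k-y\|^2$ and using the monotonicity of $B$, we get
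$$\|z_k-y\|^2\le\|x_k-y\|^2-2h_k\langle q,p_k-p\rangle+R_k,\tag{10}$$
where $R_k=h_k^2\|Sa_k\|^2-2\delta_k\langle M_ka_k,a_k-b\rangle$. Since $h_k^2=\gamma_k\delta_k$, inequality (3) gives
$$R_k\le-\kappa\delta_k\|a_k\|^2+C\delta_k\|b\|^2.$$
If $Sb=0$, then (3) applied to $a_k-b$ also gives
$$R_k\le-2\delta_k\langle M_kb,a_k-b\rangle.\tag{11}$$

*Step 2: proof of (i).* Choose $p\in\mathcal K$, with $b=0$ if $\mathcal C\neq\emptyset$, and take $q=0$. Then $\delta_k\|b\|^2$ is tame. By (1), (10) and Lemma 3, $x_k$ and $z_k$ are bounded. Thus $x_{k+1}=z_k+O(\alpha_k)$, and for every $q\in Bp$ with $p=(y,b)$,
$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2h_k\langle q,p_k-p\rangle-\kappa\delta_k\|a_k\|^2+C(\alpha_k+\delta_k\|b\|^2).\tag{12}$$
This gives (6) and the tameness of $\delta_k\|a_k\|^2$. By (9), $\|z_k-x_k\|^2$ is tame too. Hence
$$\alpha_k\|z_k-x_k\|\le\alpha_k^{1/2}(\alpha_k+\|z_k-x_k\|^2)\lesssim0.$$
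Since $G$ is Lipschitz, it follows that
$$\|x_{k+1}-y\|^2\lesssim\|z_k-y\|^2-2\alpha_k\langle Gx_k,x_k-y\rangle.\tag{13}$$
Now (7) follows from (10) and the strong monotonicity of $G$.

*Step 3: normal vectors.* If $s_k\ge0$ is bounded, summation by parts and (P2) show that $e_k(s_k-s_{k+1})$ and $\beta_k(s_k-s_{k+1})$ are negligible. Multiply (12) by $e_k$, noting that $e_kh_k=\alpha_k$ and $e_k\delta_k=\beta_k\alpha_k$. Alternatively, multiply it by $\beta_k$. We obtain
$$\omega_k\langle q,p_k-p\rangle\lesssim0\qquad\text{whenever }q\in Bp,\tag{14}$$
for $\omega=\alpha$, and also for $\omega=\delta$ when $\delta_k$ is tame.

Let $p\in\mathcal K$, $m\in N_{\mathcal K}(p)$ and $p^\lambda=J^B_\lambda(p+m)$. By Lemma 2, $p^\lambda\to p$ as $\lambda\to\infty$. By (14),
$$\omega_k\langle p+m-p^\lambda,p_k-p^\lambda\rangle\lesssim0.$$
The left side differs from $\omega_k\langle m,p_k-p\rangle$ by at most $C\|p^\lambda-p\|\,\omega_k(1+\|a_k\|)$, with $C$ independent of $\lambda$. Therefore
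$$\omega_k\langle m,p_k-p\rangle\lesssim0\quad\text{if }\omega_k(1+\|a_k\|)\text{ is tame}.\tag{15}$$
When $\delta_k$ is tame, this applies to $\omega=\delta$, and also to $\omega=\alpha$ if $\alpha_k=O(\delta_k)$.

For (ii), repeat the argument with $y^\lambda=J^A_\lambda(y+n)\to y$. There is $b^\lambda$ with $((y+n-y^\lambda)/\lambda,0)\in B(y^\lambda,b^\lambda)$. The second component is zero, so no bound on $a_k$ is needed.

*Step 4: proof of (iii) and (iv).* Condition (4) says that $(v,-Mb)\in N_{\mathcal K}(y,b)$. By (15),
$$\delta_k\langle v,x_k-y\rangle\lesssim\delta_k\langle Mb,a_k-b\rangle.$$
Combining this with (10), (11), (13) and $M_k\to M$ gives (8).

By (6), $\|x_k-y\|^2$ has tame absolute increments for each $y\in\mathcal Z$. The first claim of (iv) follows because $2\langle y'-y,x_k\rangle$ and $\|x_k-y\|^2-\|x_k-y'\|^2$ differ by a constant. The second follows from (ii) and from (15) with $m=(\pm n,0)$. ∎

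**Proof of Theorem 1.** We have $c_1\le\alpha_k/\delta_k\le c_2$ with $c_1>0$. So $\delta_k$ is tame and all of Lemma 5(i), (iii), (iv) applies. The proof has four steps.

*Step 1: the sequence $\xi_k$ satisfies the same estimates.* Put $\zeta_k=\xi_k-\alpha_kG\xi_k$ and $v_k=(\zeta_k-\xi_{k+1})/\delta_k\in D\xi_{k+1}$, with dual $b_k$. Then
$$\|\xi_{k+1}-y\|^2=\|\zeta_k-y\|^2-\|\xi_{k+1}-\zeta_k\|^2-2\delta_k\langle v_k,\xi_{k+1}-y\rangle.\tag{16}$$
For $(y,b)\in\mathcal K$, (3) and (4) bound the last term by $-\kappa\delta_k\|b_k\|^2+C\delta_k\|b\|^2$. As in Lemma 5, it follows that $\xi_k$ is bounded and satisfies (6), and that $\delta_k\|b_k\|^2$ and $\|\xi_{k+1}-\xi_k\|^2$ are tame.

For $v\in Dy$, monotonicity of $D$ bounds the right side of (16) by
$$\|\zeta_k-y\|^2-2\delta_k\langle v,\zeta_k-y\rangle+\delta_k^2\|v\|^2.$$
Hence $\xi_k$ satisfies (8). It also satisfies the conclusions of (iv), by (6) and because $\xi_k\in\mathcal Z$ for $k\ge1$.

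*Step 2: passage to continuous time.* Put $t_k=\sum_{j<k}\delta_j\to\infty$. Let $u^1(t),u^2(t),c(t)$ equal $x_k,\xi_k,\alpha_k/\delta_k$ on $[t_k,t_{k+1})$. Take any $T_n\to\infty$ and denote the translates $t\mapsto u^i(t+T_n)$ and $t\mapsto c(t+T_n)$ by $u_n^i$ and $c_n$. Along a subsequence, the following weak limits exist in $L^2_{\rm loc}(\mathbb R)$ and are bounded functions:
$$\bar u_n:=\tfrac12\sum_iu_n^i\rightharpoonup\bar u,\qquad\tfrac12\sum_i\|u_n^i\|^2\rightharpoonup E,$$
$$\tfrac12c_n\sum_iGu_n^i\rightharpoonup f,\qquad\tfrac12c_n\sum_i\langle Gu_n^i,u_n^i\rangle\rightharpoonup\Pi.$$

Let $0\le\varphi\in C_c^\infty(\mathbb R)$. By (2) and summation by parts, every negligible sequence $\rho_k$ satisfies
$$\limsup_n\sum_k\varphi(t_{k+1}-T_n)\rho_k\le0.$$
Apply this to the average of the two inequalities (8). Since $\delta_k\to0$, we obtain, in the sense of distributions,
$$E'+2\Pi-2\langle\bar u'+f,y\rangle+2\langle v,\bar u-y\rangle\le0\qquad\text{whenever }v\in Dy.\tag{17}$$

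We also claim that
$$c_n(\bar u_n-\bar u)\rightharpoonup0.\tag{18}$$
For $w\in W$, the functions $\langle w,\bar u_n\rangle$ have locally uniformly bounded variation by (iv). They therefore converge strongly in $L^2_{\rm loc}$, and $c_n\langle w,\bar u_n-\bar u\rangle\to0$. For $w\perp W$ and $y\in\mathcal Z$, (iv) shows that $\langle w,\bar u_n-y\rangle$ and $c_n\langle w,\bar u_n-y\rangle$ tend weakly to $0$. Thus $\langle w,\bar u-y\rangle=0$ and $c_n\langle w,\bar u_n-\bar u\rangle\rightharpoonup0$. Since $W+W^\perp$ is dense and the functions are bounded, (18) follows.

*Step 3: convergence in $L^2_{\rm loc}$.* Convolve (17) with a nonnegative mollifier, indicated by the subscript $\varepsilon$. The resulting inequality holds at every $t$, for all $v\in Dy$ simultaneously.

Fix $t$ and put $X=\bar u_\varepsilon(t)$ and $Y=-\bar u_\varepsilon'(t)-f_\varepsilon(t)$. By Lemma 4 we can choose $v\in Dy$ with $y+v=X+Y$. Then $\langle X-y,Y-v\rangle\le0$, that is,
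$$\langle Y,y\rangle+\langle v,X-y\rangle\ge\langle Y,X\rangle.$$
Consequently $E_\varepsilon'+2\Pi_\varepsilon\le2\langle\bar u_\varepsilon'+f_\varepsilon,\bar u_\varepsilon\rangle$. Letting $\varepsilon\to0$ and writing $d=E-\|\bar u\|^2$, we get
$$d'\le-2(\Pi-\langle f,\bar u\rangle).$$

The function $d$ is the weak limit of $\frac12\sum_i\|u_n^i-\bar u\|^2$, so $d\ge0$. The function $\Pi-\langle f,\bar u\rangle$ is the weak limit of
$$\tfrac12c_n\sum_i\langle Gu_n^i-G\bar u,u_n^i-\bar u\rangle+c_n\langle G\bar u,\bar u_n-\bar u\rangle.$$
By (18) and strong monotonicity, this limit is at least $c_1\eta_0d$. Hence $d'\le-2c_1\eta_0d$ on $\mathbb R$. As $d$ is bounded and nonnegative, $d=0$. Thus both $u_n^i$ converge strongly to $\bar u$ in $L^2_{\rm loc}$.

Since $T_n$ was arbitrary, $\Delta_j=\|x_j-\xi_j\|^2$ satisfies
$$\sum_{j:\ t_k-1\le t_j<t_k}\delta_j\Delta_j\to0\qquad(k\to\infty).\tag{19}$$

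*Step 4: pointwise convergence.* For $j<k$, apply (6) to both sequences with $(y,b)=(\xi_{j+1},b_j)$. This gives
$$\Delta_k\le C\big(\Delta_j+\|\xi_{j+1}-\xi_j\|^2+(t_k-t_j)(1+\|b_j\|^2)\big).$$
Fix $\sigma\in(0,1)$. Multiply by $\delta_j/(t_k-t_j)$ and sum over the indices $j$ with $\sigma\le t_k-t_j\le1$. The sum of these weights tends to $\log(1/\sigma)$.

The first two terms on the right contribute $o(1)$, by (19) and Step 1. The third contributes at most a constant independent of $\sigma$, because $\delta_j(1+\|b_j\|^2)$ is tame. Hence $\limsup\Delta_k\le C/\log(1/\sigma)$. Let $\sigma\to0$. ∎

**Proof of Theorem 2.** Suppose first that the mean ratio $c$ exists, and put $\theta=c/(1+c)\in[0,1]$. For each $\varepsilon>0$, all intervals $I$ sufficiently far out satisfy
$$|(1-\theta)\alpha(I)-\theta\delta(I)|\le\varepsilon(1+\alpha(I)+\delta(I)).\tag{20}$$
Indeed, an interval violating (20) has $\alpha(I)+\delta(I)\ge\varepsilon$ and $|\alpha(I)/(\alpha(I)+\delta(I))-\theta|\ge\varepsilon$. In particular, $\delta_k$ is tame when $c>0$. So Lemma 5 applies in all cases of (a).

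*Step 1: $c=\infty$.* By (20), $\delta_k$ is negligible. For $y=x(\infty)$ we have $-Gy\in N_{\mathcal Z}(y)$. Now (7), Lemma 5(ii) and Lemma 3 give $x_k\to y$.

*Step 2: $0<c<\infty$.* By (20), $f_k=\alpha_k-c\delta_k$ and $-f_k$ are negligible. Let $y=x(c)$. Taking $v=-cGy$ in (8), we get
$$\|x_{k+1}-y\|^2\lesssim(1-2\eta_0\alpha_k)\|x_k-y\|^2-2f_k\langle Gy,x_k-y\rangle.$$
By Lemma 3, it suffices to show that $f_k\langle w,x_k-y\rangle\lesssim0$ for every $w\in\mathcal H$. Since $|f_k|$ is tame, a dense set of $w$ is enough. The case $w\perp W$ is covered by Lemma 5(iv).

For $w\in W$, cut $I$ into at most $1+\alpha(I)$ intervals of $\alpha$-mass less than $2$. On each piece, $\langle w,x_k-y\rangle$ has supremum and variation at most $C$, by Lemma 5(iv). If $I$ is far out, the partial sums of $f_k$ on each piece have modulus at most $3\varepsilon$. Summation by parts gives
$$\sum_{k\in I}f_k\langle w,x_k-y\rangle\le C\varepsilon(1+\alpha(I)).$$

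*Step 3: $c=0$.* Put $n=-Gx^*$. By (7) with $b=0$ and Lemma 3, it suffices to prove $\alpha_k\langle n,x_k-x^*\rangle\lesssim0$.

Let $Q$ be the closure of the convex cone of all vectors
$$u_0=\lambda(y-x^*)-\lambda'(y'-x^*),\qquad\lambda,\lambda'\ge0,\ y\in\mathcal Z,\ y'\in\mathcal C.$$
It contains $\mathcal Z-x^*$ and $\pm(\mathcal C-x^*)$. Put $u=P_Qn$. Then $n-u$ belongs to the polar cone of $Q$, so $n-u\in N_{\mathcal Z}(x^*)$ and $n-u\perp\mathcal C-x^*$. Lemma 5(ii) deals with $n-u$. It remains to treat $u$, which satisfies $\langle u,y'-x^*\rangle\le0$ for all $y'\in\mathcal C$.

Fix $\varepsilon>0$. There is $\Lambda$ such that
$$\langle u,x_j-x^*\rangle\le\varepsilon+\Lambda\|a_j\|^2\qquad\text{for all }j.\tag{21}$$
Otherwise, along some sequence of indices, $a_j\to0$, $\langle u,x_j-x^*\rangle>\varepsilon$ and $x_j\rightharpoonup\bar x$. By (9) and Lemma 2, $(\bar x,0)\in\mathcal K$. Then $\bar x\in\mathcal C$, a contradiction.

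Choose $u_0$ as above with $|\langle u-u_0,x_k-x^*\rangle|\le\varepsilon$ for all $k$, and put $\phi_k=\langle u_0,x_k-x^*\rangle$. Up to an additive constant,
$$2\phi_k=(\lambda-\lambda')\|x_k-x^*\|^2+\lambda'\|x_k-y'\|^2-\lambda\|x_k-y\|^2.$$
The first two terms have tame absolute increments, by (6) with $b=0$. Applying (6) to the third, we find a tame sequence $T_k$ and $C_1>0$ such that
$$\phi_k-\phi_{k+1}\le T_k+C_1\delta_k.$$

By (20) and (C1), $\sum\delta_k=\infty$. Put $\sigma=\varepsilon/C_1$, and let $I_k$ be the shortest interval starting at $k$ with $\delta(I_k)\ge\sigma$. For $j\in I_k$ we have $\phi_k\le\phi_j+T(I_k)+\varepsilon$. Insert (21) and average over $j\in I_k$ with weights $\delta_j$. This yields
$$\langle u,x_k-x^*\rangle\le4\varepsilon+T'(I_k),$$
where $T'_l=T_l+\Lambda\delta_l\|a_l\|^2/\sigma$ is tame.

Since $\delta(I_k)$ is bounded, (20) gives $\rho_m:=\sup_{k\ge m}\alpha(I_k)\to0$. Let $I=[m,m']$. For fixed $l$, the indices $k\in I$ with $l\in I_k$ all lie in $I_{k'}$, where $k'$ is the smallest of them. Therefore
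$$\sum_{k\in I}\alpha_kT'(I_k)\le\rho_m\,T'(I\cup I_{m'})\le C\rho_m(1+\alpha(I)+\rho_m).$$
Thus $\alpha_k\langle u,x_k-x^*\rangle\lesssim4\varepsilon\alpha_k$ for every $\varepsilon>0$. This proves (a), and with it the sufficiency in (b).

*Step 4: necessity.* Identify $\mathbb R^2$ with $\mathbb C$. Take $A_1x=\mathrm ix/w_1$, $A_2x=-\mathrm ix/w_2$, $A_j=0$ for $j>2$, and $Fx=(x-1)/\mu$. Then $A=0$ and $\mathcal C=\{0\}$. The sweep is multiplication by
$$\Big(1-\frac{\mathrm ih_k}{1+\mathrm i\beta_k/g_1}\Big)\Big(1+\frac{\mathrm ih_k}{1-\mathrm i\beta_k/g_2}\Big)=1-\nu\delta_k+o(\delta_k),$$
where $\nu=1/g_1+1/g_2-\gamma>0$. If $x_k\to\bar x$, then
$$x_{k+1}-x_k=\alpha_k(1-\bar x)-\nu\delta_k\bar x+o(\alpha_k+\delta_k).$$
Sum this over intervals $I_n$ as in the definition of the mean ratio. Every cluster point $\theta$ of $\alpha(I_n)/(\alpha(I_n)+\delta(I_n))$ then satisfies
$$\bar x=\frac{\theta}{\theta+\nu(1-\theta)}.$$
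The right side is strictly increasing in $\theta\in[0,1]$. Hence $\theta$ is unique and the mean ratio exists. Moreover, $\bar x=x^*=0$ only if $c=0$. ∎

**Proof of Theorem 3.** Put $\rho_k^2=\sum_i\max\{\|z_k^{i-1}-y_k^i\|,\|a_k^i\|\}^2$. Firm nonexpansiveness gives
$$\|z_k-x^*\|^2\le\|x_k-x^*\|^2-\hat\delta_k\rho_k^2.$$
By (1) and Lemma 3 the iterates are bounded. So $\hat\delta_k\rho_k^2$ is tame and $\alpha_k\rho_k^2$ is negligible.

If $\rho_k\to0$ along a sequence of indices, then $y_k^i-z_k\to0$ and $a_k^i\to0$ along it, and every weak cluster point of the corresponding $z_k$ lies in $\mathcal C$. As in (21), for each $\varepsilon>0$ there is therefore $\Lambda$ with $\langle-Gx^*,z_k-x^*\rangle\le\varepsilon+\Lambda\rho_k^2$ for all $k$. Hence $\alpha_k\langle-Gx^*,z_k-x^*\rangle\lesssim0$. Finally, for large $k$,
$$\|x_{k+1}-x^*\|^2\le(1-2\eta_0\alpha_k)\|x_k-x^*\|^2+2\alpha_k\langle-Gx^*,z_k-x^*\rangle+C\alpha_k^2,$$
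and Lemma 3 applies. ∎

## 4. Numerical Results

All values in this section are exact consequences of the theorems, and no machine computation is used. We take $\mu=r_i=g_i=\gamma_k=1$, so that $\delta_k=\beta_k^2$.

**Example 1.** In $\mathbb R^3$, with standard basis $\mathbf e_1,\mathbf e_2,\mathbf e_3$, let
$$A_1x=\mathbf e_1\times x,\quad A_2x=\mathbf e_2\times x,\quad A_3=-A_1-A_2,\quad Fx=x-\mathbf e_1.$$
Then $\mathcal C=\{0\}$ and $\mathcal Z=\mathbb R^3$. By (4), $D=A_1^*A_1+A_2^*A_2+A_2^*A_1$, that is,
$$D(u_1,u_2,u_3)=(u_1-u_2,\ u_2,\ 2u_3).$$
Exchanging $A_1$ and $A_2$ replaces $D$ by its transpose. For $\alpha_k=1/(k+2)$ and $\beta_k=(k+2)^{-q}$ with $0<q<1$, Theorem 2 gives Table 1.

Table 1. Limit of Algorithm 1 in Example 1.

| Exponent | $c$ | Order $A_1,A_2,A_3$ | Order $A_2,A_1,A_3$ |
|---|---|---|---|
| $0<q<1/2$ | $0$ | $(0,0,0)$ | $(0,0,0)$ |
| $q=1/2$ | $1$ | $(1/2,0,0)$ | $(1/2,1/4,0)$ |
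| $1/2<q<1$ | $\infty$ | $(1,0,0)$ | $(1,0,0)$ |

Now take $\beta_k=(k+4)^{-1/2}$ and $\alpha_k=(2+\sin\log(k+4))/(k+4)$. Condition (P2) holds, but there is no mean ratio. Theorem 1 still describes the iterates: they are asymptotic to the solution of
$$(I+\delta_kD)\xi_{k+1}=\xi_k+\alpha_k(\mathbf e_1-\xi_k).$$

**Example 2.** We show that the common zero in Theorem 2(a) for $c=0$, and the lower bound on the ratio in Theorem 1, cannot be omitted. Let $\alpha_k$ satisfy (C1), and let $\beta_k\to0$ with $\alpha_k/\beta_k^2\to0$. Then $\sum\beta_k^2=\infty$.

Fix a smooth $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Put $\epsilon_j=\epsilon(-1/2)^j$ and $\rho_0=1$. Recursively choose successive intervals $I_j$ and numbers $\rho_j\in(0,\rho_{j-1}/2]$ such that $\sum_{k\in I_j}|\epsilon_j|\beta_k^2>8$ and
$$4\rho_j\le\beta_k\le\tfrac23\rho_{j-1},\qquad\alpha_k\le|\epsilon_j|\beta_k^2/4\qquad(k\in I_j).$$
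Define
$$q(t)=t\sum_{j\ge1}(\epsilon_j-\epsilon_{j+1})\psi(t/\rho_j),\qquad\ell(t)=\int_0^t|q''|.$$
The $L^1$ norm of $(t\psi(t/\rho))''$ does not depend on $\rho$. So, for small $\epsilon>0$, the derivative $q'$ is absolutely continuous, $q(0)=q'(0)=0$, and $|q'|\le\frac14$, $0\le\ell\le\frac14$. Also $q(t)=\epsilon_jt$ on $[2\rho_j,\rho_{j-1}]$.

In $\mathbb R^2$, let $F=I$, $\Sigma=[-1,1]\times\{0\}$, $A_2=N_\Sigma$ and
$$A_1(s,t)=\big(q(t),\,-1+\ell(t)-sq'(t)\big)+N_{[-1,1]\times\mathbb R}(s,t).$$
The single-valued part is the saddle gradient of $sq(t)+t-\int_0^t\ell$, which is affine in $s$ and concave in $t$ for $|s|\le1$. A continuous monotone map on a closed convex set plus the normal cone of that set is maximal monotone [18, Theorem 3]. Hence $A_1$ and $A_1+A_2$ are maximal monotone. Here $\mathcal Z=\Sigma$ and $\mathcal C=\emptyset$.

Starting from $x_0=0$, the iterates have the form $(s_k,0)$, with
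$$s_{k+1}=(1-\alpha_k)P_{[-1,1]}\big(s_k-\beta_kq(\hat t_k)\big)\quad\text{for some }\hat t_k\in[\beta_k/2,3\beta_k/2].$$
If $k\in I_j$ and $\epsilon_j>0$, then
$$s_{k+1}\le\max\{-1+\alpha_k,\ s_k-\epsilon_j\beta_k^2/4\}.$$
So $s_{k+1}\le-1+\alpha_k$ for some $k\in I_j$. The symmetric statement holds when $\epsilon_j<0$. Therefore $\liminf s_k=-1$ and $\limsup s_k=1$. On the other hand, $b=((0,-1),(0,1))$ in (4) shows that $0\in D(0)$, so (5) has the constant solution $0$.

**Remark 1.**

- If $\alpha_k/\delta_k\to c\in(0,\infty)$ in the ordinary sense, Theorem 2(a) holds without maximality of $A$. Indeed, $f_k=o(\alpha_k)$ in Step 2 of its proof.
- The criterion of Theorem 2(b) is exact within the class (P1), (P2). We do not claim that these two conditions are necessary.

## 5. Conclusion

Under (C1), (P1) and (P2), we have obtained the following results.

- If the weighted sum has a zero and $\alpha_k$ is comparable to $\gamma_k\beta_k^2$, Algorithm 1 is asymptotically a forward-backward method for the single operator $D$.
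- For $N\ge2$, convergence on all problems with a common zero and a maximal monotone weighted sum is equivalent to the existence of the mean ratio $c$. The limit is $x(c)$, and it solves (VIP) for all these problems exactly when $c=0$.

## Reference

[1]. Yamada I., The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, North-Holland, pp. 473-504, 2001.

[2]. Vu Thi Ngoc, A new approximation method for finding zeros of maximal monotone operators.

[3]. Aoyama K., Kimura Y., A note on the hybrid steepest descent methods, arXiv:1101.0881.

[4]. Gibali A., Reich S., Zalas R., Outer approximation methods for solving variational inequalities in Hilbert space, arXiv:1702.00812.

[5]. Brézis H., Lions P.L., Produits infinis de résolvantes, *Israel J. Math.*, vol. 29, pp. 329-345, 1978.

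[6]. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454, 2026.

[7]. Passty G.B., Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, *J. Math. Anal. Appl.*, vol. 72, pp. 383-390, 1979.

[8]. Mahey P., Pham Dinh Tao, Partial regularization of the sum of two maximal monotone operators, *RAIRO Modél. Math. Anal. Numér.*, vol. 27, pp. 375-392, 1993.

[9]. Kaushik H.D., Samadi S., Yousefian F., An incremental gradient method for optimization problems with variational inequality constraints, arXiv:2105.14205.

[10]. Cominetti R., Peypouquet J., Sorin S., Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, *J. Differential Equations*, vol. 245, pp. 3753-3763, 2008.

[11]. Eckstein J., Svaiter B.F., General projective splitting methods for sums of maximal monotone operators, *SIAM J. Control Optim.*, vol. 48, pp. 787-811, 2009.

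[12]. Briceño-Arias L.M., Combettes P.L., A monotone+skew splitting model for composite monotone inclusions in duality, *SIAM J. Optim.*, vol. 21, pp. 1230-1250, 2011.

[13]. Shioji N., Takahashi W., Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, *Proc. Amer. Math. Soc.*, vol. 125, pp. 3641-3645, 1997.

[14]. Bénilan P., *Équations d'évolution dans un espace de Banach quelconque et applications*, Thèse, Orsay, 1972.

[15]. Fitzpatrick S., Representing monotone operators by convex functions, *Proc. Centre Math. Anal. Austral. Nat. Univ.*, vol. 20, pp. 59-65, 1988.

[16]. Smith S.L., Dherin B., Barrett D.G.T., De S., On the origin of implicit regularization in stochastic gradient descent, *ICLR*, 2021.

[17]. Bauschke H.H., Combettes P.L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[18]. Rockafellar R.T., On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.*, vol. 149, pp. 75-88, 1970.
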